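\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\BO}{\mathrm{BO}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The memory needed for Bayes-optimal robust regression:\\ Sharp exponents for elliptical covariates and smooth noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, a regression dataset in dimension $d$ can be replaced by $O(d^2)$ numbers at no statistical cost. We determine what becomes of this fact for other noise laws. We take a Gaussian prior, isotropic elliptical covariates, and a known non-Gaussian noise density that has a fractional moment and whose logarithm has bounded derivatives of every order from two on. Student and Cauchy noise are examples. Let $2a\in(0,2)$ be the tail index of the covariates, and set $a=1$ if their variance is finite. On a stream whose length is a large enough power of $d$, the best one-pass learner with $d^\gamma$ bits, for non-integer $\gamma>2$, exceeds the Bayes-optimal cumulative log-loss by
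\[d^{\,1-(\gamma-2)(\lceil\gamma\rceil/a-1)+o(1)}.\]
The same exponent gives the information about the regression vector that it must discard. Neither depends on the noise law. In particular, the threshold for a vanishing loss is $d^{2+a/(3-a)}$ bits. For finite-variance covariates this is $d^{5/2}$, and we prove the same for logistic regression. For infinite-variance covariates, $O(d^2)$ bits lose a fixed fraction of the optimal performance however long the stream is. The lower bounds hold for unlimited computation, and the matching learner is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

A teacher $\beta\sim\mathcal N(0,I_d)$ labels a stream of independent covariates according to
\begin{equation}\label{eq:model}
y_i=\beta^\top x_i+\eta_i,\qquad i=1,\dots,n,
\end{equation}
where the noise variables $\eta_i$ are i.i.d.\ with density $p$, independent of everything else. We write $\D_m$ for the first $m$ pairs $(x_i,y_i)$ and $\alpha=n/d$. If $p$ is Gaussian, the sums $\sum_ix_ix_i^\top$ and $\sum_iy_ix_i$ determine the posterior. They can be updated as the data arrive, and the data can then be thrown away.

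Robust regression is concerned with other $p$, and there this convenience disappears. The Pitman--Koopman--Darmois theorem ties exact sufficient statistics of bounded dimension to exponential families \cite{Koopman,Pitman}. It does not say how much is lost by a summary of a given size. We ask how many bits are needed to do as well as a Bayesian who keeps the whole dataset.

\paragraph{Heavy-tailed data ---} We use the covariates of Adomaityte, Defilippis, Loureiro and Sicuro \cite{ADLS},
\begin{equation}\label{eq:cov}
x_i=\sigma_iz_i,\qquad z_i\sim\mathcal N(0,I_d/d),
\end{equation}
with independent, identically distributed scales $\sigma_i>0$. These authors derived equations for the Bayes-optimal error by the replica method, and asked which estimators reach it. They also found that a tail $\Pp(\sigma^2>s)\asymp s^{-a}$ with $a<1$ accelerates the decay of the error from $\alpha^{-1}$ to $\alpha^{-1/a}$.

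That rate is the starting point of this paper. It means that, for every $n$, the $O(d)$ covariates of largest norm carry a constant share of the information. The log-likelihood therefore never becomes quadratic at the scale of the posterior, and the cost of summarising it does not fade as $n$ grows.

\paragraph{Main contributions ---} All results assume a known, smooth noise density (Assumption~\ref{ass:noise}), and covariates that have either a tail exponent $a\in(0,1)$ or finite variance, in which case $a=1$.
\begin{itemize}
\item For non-Gaussian noise and each $k\ge3$, we show that $\kappa d^2$ bits, with $d^{k-3}\le\kappa\le cd^{k-2}$, cost $d\kappa^{1-k/a}$ nats on long enough streams of length at most $e^{\sqrt d}$. This holds for the discarded information and for the cumulative prediction loss. The upper and lower bounds match up to powers of $\log n$.
\item On streams of polynomial length at least $d^4$, we deduce that the threshold for a vanishing cost is $d^{2+a/(3-a)}$ bits. It is the same for every non-Gaussian noise law in the class, while $d^{2+o(1)}$ bits suffice for Gaussian noise.
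\item For $a<1$ and non-Gaussian noise, we show that the cost recurs at each doubling of $n$. Coming within a factor $1+\epsilon$ of the optimal regret on long streams needs at least $c\,\epsilon^{-a/(3-a)}d^2$ bits. A one-sided version holds for estimators with a deterministic limiting learning curve.
\item For finite-variance covariates, we extend the bounds to logistic regression.
\end{itemize}

\paragraph{Related works ---} High-dimensional robust regression with elliptical covariates was studied in \cite{ElKaroui,ADLS}, and with independent heavy-tailed entries in \cite{TTK}. The Bayes-optimal error for Gaussian covariates was established in \cite{Barbier}. These works place no limit on memory. Manoel et al.\ \cite{Manoel} analyse streaming procedures that retain only posterior marginals.

The idea that higher derivatives of the log-likelihood recover lost information goes back to Fisher \cite{Fisher}; see \cite{Michel}. Hayashi and Tan \cite{HT} found the leading size $\frac d2\log n$ of approximate sufficient statistics for regular models, with $d$ fixed and $n\to\infty$. Huggins, Adams and Broderick \cite{PASS} proposed polynomial approximate sufficient statistics for generalised linear models. Our upper bound combines their idea with the familiar one of retaining extreme covariates \cite{IBOSS}. Our lower bound shows that no other summary achieves a better exponent.

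Following Raz's theorem on parities \cite{Raz}, memory--sample lower bounds for Gaussian regression were proved in \cite{SSV} and, for exact measurements, strengthened in \cite{OpenAI}. They concern $O(d^2)$ bits, which is the natural limit for least squares. Larger bounds are known for parities as the signal becomes weak \cite{GKLR,LPN}, and for sketches of worst-case data \cite{Munteanu,LWW}. To our knowledge, sharp bounds at the scales $d^\gamma$, $\gamma>2$, were not known for a regression model with i.i.d.\ data and a fixed noise law.

The proofs use an inequality of Haussler and Opper \cite{HO} and a dimension-free form of Bhattacharyya's variance bound \cite{Bhatt}. The link between discarded information and prediction loss is in the spirit of \cite{Still}.

\section{High-dimensional memory bounds}\label{sec:results}

\begin{assumption}[Covariates]\label{ass:cov}
The covariates follow Eq.~\eqref{eq:cov}. The law of $\sigma$ is fixed and satisfies one of the following.
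\begin{itemize}
\item[\rm(H)] For some $a\in(0,1)$, $\Pp(\sigma^2>s)\asymp s^{-a}$ for $s\ge1$.
\item[\rm(F)] $\E\sigma^2<\infty$. In this case we set $a=1$.
\end{itemize}
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The density $p=e^\ell$ is fixed, positive and smooth. Each derivative $\ell^{(j)}$ with $j\ge2$ is bounded, and $\E|\eta|^b<\infty$ for some $b>0$.
\end{assumption}

No symmetry, log-concavity or finite mean is required. The assumption holds for Gaussian, logistic and Student noise, including Cauchy noise. It also holds for a Gaussian contaminated by a Student law, since every ratio $p^{(j)}/p$ is then bounded.

\begin{assumption}[Learner]\label{ass:learner}
A learner with $M$ bits starts from a fixed state $W_0$ and updates $W_i=F_i(W_{i-1},x_i,y_i)\in\{0,1\}^M$. Before seeing $y_i$, it announces a density $q_i(\cdot\mid x_i,W_{i-1})$. The maps $F_i$ and $q_i$ are arbitrary measurable maps, and may depend on $n$, $d$ and the model.
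\end{assumption}

The lower bounds extend to randomised learners by conditioning on the random seed. We measure performance in two ways. The \emph{discarded information} is
\[
\Loss_m=I(\beta;\D_m\mid W_m)=\E\,\mathrm{KL}\big(P(\beta\mid\D_m)\,\|\,P(\beta\mid W_m)\big),
\]
which vanishes exactly when the memory determines the posterior. The \emph{regret} is
\[
\Reg_n=\sum_{i=1}^n\E\log\frac{p(y_i-\beta^\top x_i)}{q_i(y_i\mid x_i,W_{i-1})}.
\]
Unlike the squared prediction error, it stays meaningful when variances are infinite. With unlimited memory its minimum is $\Reg_n^{\BO}=I(\beta;\D_n)$, attained by the posterior predictive density.

Below, $c$ and $C$ denote positive constants that depend only on the laws of $\sigma$ and $\eta$ and on the integer $k$. Assumptions~\ref{ass:cov}--\ref{ass:learner} are in force, and $d\ge C$.

\begin{proposition}[Bayes-optimal regret]\label{prop:BO}
For $n\ge2d$ we have $\Reg_n^{\BO}\le\frac d{2a}\log\alpha+Cd$. If also $n\le e^{\sqrt d}$, then $\Reg_n^{\BO}\ge\frac d{2a}\log\alpha-Cd$.
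\end{proposition}

For $a=1$ this is the classical leading term \cite{CB}. For an integer $k\ge3$ and $\kappa\ge1$, put
\[
\Delta=d\,\kappa^{1-k/a}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that the noise is not Gaussian, and let $1\le\kappa\le cd^{k-2}$. Every learner with at most $\kappa d^2$ bits satisfies the following.
\begin{enumerate}
\item[\rm(i)] Under {\rm(H)}, $\Loss_m\ge c\Delta$ for every $m\ge C\kappa d$. Under {\rm(F)}, $\Loss_m\ge c\Delta$ at a time $m\le C\kappa d$ that does not depend on the learner. Both bounds hold even if $W_m$ is an arbitrary $\kappa d^2$-bit function of $\D_m$.
\item[\rm(ii)] If $\alpha\ge C\kappa^{2k/a}$, then
\[
\Reg_n-\Reg_n^{\BO}\ge\begin{cases}c\Delta\log\alpha&\text{under {\rm(H)}},\\ c\Delta&\text{under {\rm(F)}}.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d^{k-3}\le\kappa\le d^{k-2}$ and $2d\le n\le e^{\sqrt d}$. There is a learner with at most $C\kappa d^2\log^2n$ bits such that
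\[
\max_{m\le n}\Loss_m\le C\Delta\log\alpha,\qquad\Reg_n-\Reg_n^{\BO}\le C\Delta\log\alpha.
\]
If the noise is Gaussian, $Cd^2\log^2n$ bits make both quantities at most $1/n$.
\end{theorem}

Applying the first theorem with $\kappa=d^{\gamma-2}$ and the second with $\kappa=d^{\gamma-2}/(C\log^2n)$ gives the exponent.

\begin{corollary}[Memory exponents]\label{cor:exp}
Suppose that the noise is not Gaussian. Fix a non-integer $\gamma>2$, and let $n=\lceil d^\nu\rceil$ with fixed $\nu>1+2\lceil\gamma\rceil(\gamma-2)/a$. Over learners with $d^\gamma$ bits, the infima of $\max_{m\le n}\Loss_m$ and of $\Reg_n-\Reg_n^{\BO}$ are both
\[
d^{\,1-(\gamma-2)(\lceil\gamma\rceil/a-1)+o(1)}\qquad(d\to\infty).
\]
\end{corollary}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Proposition~\ref{prop:BO} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\section{Discussion}

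\subsection{The size of a sufficient summary}

\paragraph{Where the exponent comes from ---} The following informal picture guides the proofs. Under (H), the posterior variance is $v\asymp\alpha^{-1/a}$ per coordinate. Sample $i$ therefore probes its log-likelihood over a window of squared width $t_i=v\sigma_i^2$. Replacing that log-likelihood by a Taylor polynomial of degree $k-1$ costs about $t_i^k$ nats, and the sum of all these polynomials has $O(d^{k-1})$ coefficients.

With $\kappa d^2$ numbers one can also keep the $\kappa d$ largest samples intact. The sample of rank $j$ has $t\asymp(d/j)^{1/a}$, whatever the value of $n$. The remaining cost is
\[
\sum_{j>\kappa d}(d/j)^{k/a}\asymp d\kappa^{1-k/a}.
\]
The exponent jumps at each integer $\gamma\ge3$, because one more tensor then fits in memory.

For the converse, we show that two datasets with overlapping posteriors must have nearly the same averaged $k$th derivative of the log-likelihood. This is a coincidence of very small probability. A small memory must therefore give the same state to datasets whose posteriors are well separated.

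\paragraph{A universal threshold ---} Take non-Gaussian noise and $n=\lceil d^\nu\rceil$ with fixed $\nu\ge4$. The case $k=3$ of the two theorems shows that the optimal values of $\max_{m\le n}\Loss_m$ and $\Reg_n-\Reg_n^{\BO}$ with $d^\gamma$ bits tend to zero if $\gamma>\gamma_\star$ and to infinity if $\gamma<\gamma_\star$, where
\[
\gamma_\star=2+\frac a{3-a}.
\]
Above the threshold, Pinsker's inequality shows that the memory recovers the posterior in total variation. Table~\ref{tab} gives examples. Any fixed amount of Student contamination moves Gaussian noise from the first row to the others.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Noise&Covariates&Bits for a vanishing loss\\\hline
Gaussian&(H) or (F)&at most $d^{2+o(1)}$\\
Non-Gaussian&finite variance, e.g.\ Gaussian&$d^{5/2+o(1)}$\\
Non-Gaussian&multivariate Student, $3/2$ degrees of freedom&$d^{7/3+o(1)}$\\
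Non-Gaussian&multivariate Cauchy&$d^{11/5+o(1)}$\\\hline
\end{tabular}
\caption{Memory thresholds under Assumption~\ref{ass:noise}, for streams of length $d^\nu$ with $\nu\ge4$.}\label{tab}
\end{table}

\subsection{Infinite-variance covariates}

\paragraph{The price of efficiency ---} Assume (H) and non-Gaussian noise. The excess regret then grows like $\log\alpha$, as does the Bayes-optimal regret. For $1\le\kappa\le cd$ and $\alpha\ge C\kappa^{6/a}$, every learner with $\kappa d^2$ bits has
\[
\Reg_n\ge\big(1+c\kappa^{1-3/a}\big)\Reg_n^{\BO}.
\]
Fix a small $\epsilon$, and take $d$ and $\alpha$ large with $n\le e^{\sqrt d}$. A regret within a factor $1+\epsilon$ of the optimum needs $c\,\epsilon^{-a/(3-a)}d^2$ bits, and $C\epsilon^{-a/(3-a)}d^2\log^2n$ bits are enough.

\paragraph{Estimation error ---} Let $J(t)$ be the Fisher information of $\eta+\sqrt t\,\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $\eta$. For our model, the Bayes-optimal equations of \cite{ADLS} reduce to
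\begin{equation}\label{eq:BO}
1/\varepsilon=1+\alpha\,\E\big[\sigma^2J(\sigma^2\varepsilon)\big].
\end{equation}
Let $\varepsilon_{\BO}(\alpha)$ be any solution. We use it only as a benchmark, and do not rely on its replica derivation.

\begin{corollary}[Learning curves]\label{cor:mse}
Suppose that the noise is not Gaussian and that $\Pp(\sigma^2>s)\sim c_\sigma s^{-a}$ with $a\in(0,1)$ and $c_\sigma>0$. Fix $\kappa\ge1$. Consider learners with $\kappa d^2$ bits, run on an unending stream, whose estimates $\hat\beta_i$ are functions of $W_i$. Suppose that, for every $\alpha>0$, $\|\hat\beta_{\lfloor\alpha d\rfloor}-\beta\|^2/d$ converges in probability to a finite constant $\varepsilon(\alpha)$ as $d\to\infty$. Then
\[
\limsup_{\alpha\to\infty}\frac{\varepsilon(\alpha)}{\varepsilon_{\BO}(\alpha)}\ge1+c\kappa^{1-3/a}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:further}. We do not prove a matching upper bound for this error.

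\section{Logistic regression}

Additive noise is not essential. Suppose instead that $y_i\in\{0,1\}$ and
\[
\log P(y_i\mid x_i,\beta)=y_i\beta^\top x_i-\Psi(\beta^\top x_i),\qquad\Psi(s)=\log(1+e^s),
\]
and define the regret with this likelihood.

\begin{theorem}[Logistic model]\label{thm:logistic}
For covariates satisfying {\rm(F)}, Proposition~\ref{prop:BO}, Theorem~\ref{thm:lower}, the first assertion of Theorem~\ref{thm:upper} and Corollary~\ref{cor:exp} hold in the logistic model, with $a=1$. In particular, the threshold is $d^{5/2}$ bits.
\end{theorem}

The proof is also in Appendix~\ref{app:further}. Our results leave open the logarithmic factors, the behaviour at integer $\gamma$, and the borderline tail $\Pp(\sigma^2>s)\asymp1/s$. The predictions in Theorem~\ref{thm:upper} involve $d$-dimensional integrals, and we do not address the cost of computing them.

\appendix

\section{Proof of the lower bound}\label{app:lower}

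\subsection{Preliminaries}

Fix $L\ge1$ such that $|\ell^{(j)}|\le L$ for $2\le j\le k+1$. Then $p(y+s)\ge p(y)e^{s\ell'(y)-Ls^2/2}$. Integrating over $s$ shows that $p$ is bounded. Integrating over $y$ gives $\E e^{s\ell'(\eta)}\le e^{Ls^2/2}$, and hence
\begin{equation}\label{eq:score}
\E\ell'(\eta)=0,\qquad\E\ell'(\eta)^2\le L.
\end{equation}
If $\ell^{(k)}\equiv0$, then $\ell$ is a polynomial with bounded second derivative, so the noise is Gaussian.

Under either (H) or (F),
\begin{equation}\label{eq:phi}
\E\min(v\sigma^2,1)\le Cv^a\quad(v>0),\qquad\E\min(v\sigma^2,1)\ge cv^a\quad(0<v\le2).
\end{equation}
The same bounds hold for $\varphi(v)=\E\min(v\|x\|^2,1)$. The upper bound follows from Jensen's inequality, and the lower bound from $\Pp(\|z\|^2\ge1/2)\ge1/2$.

Norms of tensors are Euclidean. For densities $\mu,\mu'$, write $\mathsf B(\mu,\mu')=\int\sqrt{\mu\mu'}\le1$.

\begin{lemma}[Haussler--Opper \cite{HO}]\label{lem:HO}
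Suppose that $\theta$ has a positive density $\mu_\Xi$ given $\Xi$, and let $\Xi'$ be an independent copy of $\Xi$. Then $I(\theta;\Xi)\ge-\E_\Xi\log\E_{\Xi'}\mathsf B(\mu_\Xi,\mu_{\Xi'})$.
\end{lemma}

\begin{proof}
Put $\bar\mu=\E\mu_\Xi$ and $g=\E\sqrt{\mu_\Xi}$. With all functions evaluated at $\theta$,
\[
I(\theta;\Xi)=-\E\log\frac g{\sqrt{\mu_\Xi}}-\E\log\frac{\bar\mu}{g\sqrt{\mu_\Xi}}.
\]
The second ratio has mean one, so the second term is nonnegative. Apply Jensen's inequality to the first term, conditionally on $\Xi$.
\end{proof}

The next lemma detects a $k$th derivative regardless of the size of the lower ones. Its constant does not depend on the dimension or on the number of terms.

\begin{lemma}\label{lem:var}
Let $V(\theta)=\|\theta\|^2/2-\sum_ih_i(w_i^\top\theta)$, where the matrix $\mathsf X$ with rows $w_i^\top$ has operator norm at most one. Suppose that $|h_i^{(j)}|\le L$ for $2\le j\le k$ and that $\nabla^2V\succeq I/2$. Suppose that $f$ and the $h_i$ are smooth, with polynomially bounded derivatives of all orders. Then, for $\mu\propto e^{-V}$,
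\[
\|\E_\mu\nabla^kf\|^2\le C_{k,L}\Var_\mu f.
\]
\end{lemma}

\begin{proof}
For a tensor field $u=(u_r)_r$ with a distinguished index $r$, define $\delta u=\sum_r(u_r\partial_rV-\partial_ru_r)$. This is the adjoint of $\nabla$ in $L^2(\mu)$, and $\partial_s\delta u=\delta\partial_su+\sum_r(\partial_s\partial_rV)u_r$. Two integrations by parts give
\begin{equation}\label{eq:bochner}
\E\|\delta u\|^2=\E\sum_{r,s}\Big(\partial_r\partial_sV\,\langle u_r,u_s\rangle+\langle\partial_ru_s,\partial_su_r\rangle\Big)\le(1+L)\E\|u\|^2+\E\|\nabla u\|^2.
\end{equation}
For $1\le l\le k-1$, consider the linear map
\[
e\longmapsto\sum_re_r\nabla^l\partial_rV=e\,\mathbf 1_{l=1}-\sum_ih_i^{(l+1)}(w_i^\top\theta)\,(w_i^\top e)\,w_i^{\otimes l}.
\]
The Gram matrix of the tensors $w_i^{\otimes l}$ is a principal submatrix of $(\mathsf X\mathsf X^\top)^{\otimes l}$, so it has norm at most one. The map therefore has norm at most $1+L$ at every $\theta$.

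By Leibniz's rule, $\nabla^j\delta u-\delta\nabla^ju$ is a sum of fewer than $2^j$ terms. Up to a permutation of indices, each has the form $\sum_r\nabla^l\partial_rV\otimes\nabla^{j-l}u_r$ with $1\le l\le j$, and so has norm at most $(1+L)\|\nabla^{j-l}u\|$. Write $\|u\|_{(j)}^2=\sum_{l\le j}\E\|\nabla^lu\|^2$. Applying Eq.~\eqref{eq:bochner} to $\nabla^ju$, we obtain $\|\delta u\|_{(j)}\le C\|u\|_{(j+1)}$ for $j\le k-1$.

For a constant $k$-tensor $T$, iteration gives $\|\delta^kT\|_{(0)}\le C\|T\|$. Since $\E\delta^kT=0$,
\[
\langle T,\E\nabla^kf\rangle=\E\big[(f-\E f)\,\delta^kT\big]\le C\|T\|\sqrt{\Var f}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
Fix $c_1,K>0$. There are $c_2,c_3>0$, depending only on $c_1$ and $K$, with the following property. Let $\psi_1,\dots,\psi_N$ be vectors with $\|\psi_i\|^2\ge1/2$ and $\sum_{i,j}\langle\psi_i,\psi_j\rangle^2\le KN$. Let $b$ belong to
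\[
\mathcal B=\big\{b\in[-K,K]^N:\ |b_i|\ge c_1\text{ for at least }c_1N\text{ indices}\big\}.
\]
If $g_i\sim\mathcal N(0,I_q/q)$ are independent, then for every fixed tensor $T$,
\[
\Pp\Big(\Big\|\sum_ib_i\,g_i\otimes\psi_i-T\Big\|^2\le2c_2N\Big)\le e^{-c_3Nq}.
\]
\end{lemma}

\begin{proof}
The matrix $Y=\sum_ib_ig_i\otimes\psi_i$ has $q$ independent rows with law $\mathcal N(0,S/q)$, where $S=\sum_ib_i^2\psi_i\psi_i^\top$. With $c_2=c_1^3/8$, we have $\tr S\ge4c_2N$ and $\tr S^2\le K^5N$. For $\lambda=2c_2/K^5$,
\[
\log\det(I+\lambda S)\ge\lambda\tr S-\tfrac12\lambda^2\tr S^2\ge3\lambda c_2N.
\]
Gaussian integration gives $\E e^{-\lambda q\|Y-T\|^2/2}\le\det(I+\lambda S)^{-q/2}$. Markov's inequality yields the claim with $c_3=\lambda c_2/2$.
\end{proof}

\subsection{The information lost in one doubling}

\begin{proposition}\label{prop:epoch}
Under the hypotheses of Theorem~\ref{thm:lower}, there is an even integer $m_1\asymp\kappa d$ with the following property. Let $m\ge m_1$ under {\rm(H)}, or $m=m_1$ under {\rm(F)}. If $W$ is a function of $\D_m$ with at most $2^{\kappa d^2}$ values, then
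\[
I(\beta;\D_m\mid W,\D_{\lfloor m/2\rfloor})\ge c\Delta.
\]
\end{proposition}

\begin{proof}
Let $N=\lceil A\kappa d\rceil$, where $A$ is a large constant. The constants $t_0,\Lambda,K,c_1,\dots,c_4$ below do not depend on $A$. We take the constant in $\kappa\le cd^{k-2}$ small enough that $N\le d^{k-1}$.

\emph{Step 1: a group of samples of comparable scale.} Let $t_0$ be a small constant, depending on $L$. By Eq.~\eqref{eq:phi}, we can choose $v=c(d/m)^{1/a}<1$ such that $m\,\E\min(v\sigma^2/t_0,1)\le d/100$. Put $t_i=v\sigma_i^2$ and $E=\{i\le m:t_i>t_0\}$. By Markov's inequality, with probability at least $0.97$,
\begin{equation}\label{eq:scales}
|E|\le d/2,\qquad\sum_{i\notin E}t_i\le t_0d.
\end{equation}

Under (H), there are $\Lambda,c_4$ with $\Pp(s<\sigma^2\le\Lambda s)\ge c_4s^{-a}$ for all $s\ge1$. We take $s=(c_4m/4N)^{1/a}$. Under (F), we fix constants $s,\Lambda,c_4>0$ with $\Pp(s<\sigma^2\le\Lambda s)\ge c_4$. In both cases let $m_1=2\lceil2N/c_4\rceil$ and $t=sv$, so that
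\[
t\asymp(d/N)^{1/a},
\]
with constants independent of $A$. The expected number of indices $i>\lfloor m/2\rfloor$ with $t<t_i\le\Lambda t$ is at least $2N$. With probability $1-o(1)$ there are at least $N$ of them, and we let $G$ be the first $N$. For large $A$ we have $\Lambda t\le t_0$, so $G\cap E=\emptyset$.

These events depend only on the scales. We will condition on the scales, and bound the information below by zero when the events fail.

\emph{Step 2: localisation.} Let $q=\lfloor d/2k\rfloor$. Using only $(x_i)_{i\in E}$, choose a subspace $\mathcal V$ of dimension $kq$ orthogonal to these vectors, together with an isometry $\mathcal V\simeq(\R^q)^k$. Represent the teacher as $\beta=u+\sqrt v\,\xi$, with independent $u\sim\mathcal N(0,(1-v)I_d)$ and $\xi\sim\mathcal N(0,I_d)$. Put
\[
\theta=P_{\mathcal V}\xi,\qquad\beta_0=\beta-\sqrt v\,\theta,\qquad w_i=\sqrt v\,P_{\mathcal V}x_i.
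\]
Then $\theta$ is standard Gaussian in $(\R^q)^k$, independent of $\beta_0$, the scales and the covariates. Also $w_i=0$ for $i\in E$.

Let $\Xi=(x_i,y_i)_{i\in G}$. Let $\mathcal O_0$ consist of all the scales and all the samples outside $G$, and let $\mathcal O=(\mathcal O_0,\beta_0)$. We have
\begin{equation}\label{eq:reduce}
I(\beta;\D_m\mid W,\D_{\lfloor m/2\rfloor})\ge I(\beta;\Xi\mid W,\mathcal O_0)=I(\beta,\beta_0;\Xi\mid W,\mathcal O_0)\ge I(\theta;\Xi\mid W,\mathcal O).
\end{equation}
The first inequality is the chain rule, since the scales are independent of $\beta$ given $\D_m$. The equality holds because $\beta_0$ is independent of $(\Xi,W)$ given $(\beta,\mathcal O_0)$.

Given $(\Xi,\mathcal O)$, the posterior of $\theta$ is $\mu_\Xi\propto e^{-V_\Xi}$, where
\[
V_\Xi(\theta)=\frac{\|\theta\|^2}2-\sum_{i\le m}h_i(w_i^\top\theta),\qquad h_i(r)=\ell(y_i-\beta_0^\top x_i-r).
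\]
For $i\in G$, write $w_i=\sqrt{t_iq/d}\,(g_i^1,\dots,g_i^k)$ and $\psi_i=g_i^2\otimes\dots\otimes g_i^k$. Given $\mathcal O$, the vectors $g_i^j$ are independent with law $\mathcal N(0,I_q/q)$.

\emph{Step 3: typical datasets.} Since the noise is not Gaussian, there is $c_1>0$ with $\Pp(|\ell^{(k)}(\eta)|\ge3c_1)\ge4c_1$. Let $\mathsf X$ be the matrix with rows $w_i^\top$, $i\le m$. Given $\mathcal O$, call $\Xi$ \emph{typical} if:
\begin{enumerate}
\item[(a)] $\|\mathsf X\|_{\rm op}^2\le1/(2L)$;
\item[(b)] $\|\nabla V_\Xi(0)\|\le2\sqrt d$;
\item[(c)] $|h_i^{(k)}(0)|\ge2c_1$ for at least $2c_1N$ indices $i\in G$;
\item[(d)] $\|g_i^j\|\le2$ and $\|\psi_i\|^2\ge1/2$ for all $i\in G$ and $j\le k$, and $\sum_{i,i'\in G}\langle\psi_i,\psi_{i'}\rangle^2\le KN$.
\end{enumerate}
Here $K\ge L\Lambda^{k/2}$ is a large constant. We check that these conditions and the events of Step 1 hold together with probability at least $0.9$.

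For (a), we use Gordon's inequality \cite[Prop.~10.1]{HMT}: $\E\|SZ\|_{\rm op}\le\|S\|_F+\sqrt r\,\|S\|_{\rm op}$ for a fixed matrix $S$ and a standard Gaussian matrix $Z$ with $r$ columns. With Eq.~\eqref{eq:scales}, it gives $\E\|\mathsf X\|_{\rm op}\le2\sqrt{t_0}$ given the scales. So (a) fails with probability at most $0.01$ if $t_0$ is small.

For (b), note that $h_i'(w_i^\top\theta)=-\ell'(\eta_i)$ at the true $\theta$. By Eq.~\eqref{eq:score}, $\E\|\sum_i\ell'(\eta_i)w_i\|^2\le Lt_0d$, so this norm exceeds $\sqrt d$ with probability at most $0.01$. Replacing $h_i'(w_i^\top\theta)$ by $h_i'(0)$ changes the sum by at most $L\|\mathsf X\|_{\rm op}^2\|\theta\|\le\|\theta\|/2$. Finally, $\|\theta\|^2\le2d$ with probability $1-o(1)$.

For (c), with probability $1-o(1)$ at least $3c_1N$ indices of $G$ have $|h_i^{(k)}(w_i^\top\theta)|=|\ell^{(k)}(\eta_i)|\ge3c_1$. Moreover,
\[
\sum_i|h_i^{(k)}(w_i^\top\theta)-h_i^{(k)}(0)|^2\le L^2\|\mathsf X\theta\|^2\le Ld.
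\]
We take $A\ge13L/c_1^3$. Then at most $c_1N$ of these differences exceed $c_1$.

For (d), the norm bounds fail with probability at most $CNe^{-cd}$. The double sum has mean at most $CN+N^2/q^{k-1}\le C'N$, where $C'$ depends only on $k$. Markov's inequality bounds its failure probability by $0.01$.

\emph{Step 4: different tensors give separated posteriors.} Fix $\mathcal O$ and two typical values $\Xi,\Xi'$. We use primes for objects built from $\Xi'$. For $\lambda\in[0,1]$, let $V_\lambda=(1-\lambda)V_\Xi+\lambda V_{\Xi'}$ and $\mu_\lambda\propto e^{-V_\lambda}$. Put $f=V_{\Xi'}-V_\Xi$. The function $\Phi(\lambda)=\log\int e^{-V_\lambda}$ has second derivative $\Var_{\mu_\lambda}f$, so
\begin{equation}\label{eq:BC}
-\log\mathsf B(\mu_\Xi,\mu_{\Xi'})=\frac{\Phi(0)+\Phi(1)}2-\Phi(1/2)\ge\frac18\min_\lambda\Var_{\mu_\lambda}f.
\end{equation}

By (a) and (b), $\nabla^2V_\lambda\succeq I/2$ and $\|\nabla V_\lambda(0)\|\le2\sqrt d$. The identity $\E_{\mu_\lambda}[\theta^\top\nabla V_\lambda]=kq\le d$ then gives $\E_{\mu_\lambda}\|\theta\|^2\le25d$. The rows from the two datasets together form a matrix of norm at most one, so Lemma~\ref{lem:var} applies to $V_\lambda$.

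The samples outside $G$ cancel in $f$. Therefore
\[
\E_{\mu_\lambda}\nabla^kf=\sum_{i\in G}e_iw_i^{\otimes k}-\sum_{i\in G}e_i'w_i'^{\otimes k},\qquad e_i=\E_{\mu_\lambda}h_i^{(k)}(w_i^\top\theta).
\]
We have $\sum_i|e_i-h_i^{(k)}(0)|^2\le L^2\E_{\mu_\lambda}\|\mathsf X\theta\|^2\le13Ld$. By (c) and the choice of $A$, the vector $b_i=e_i(t_i/t)^{k/2}$ lies in the set $\mathcal B$ of Lemma~\ref{lem:ball}. The same holds for $b'$.

Keep only the entries of the tensor whose $j$th index lies in the $j$th copy of $\R^q$, for every $j$. With $T_\Xi(b)=\sum_{i\in G}b_i\,g_i^1\otimes\psi_i$, this gives
\[
\|\E_{\mu_\lambda}\nabla^kf\|^2\ge(tq/d)^k\,\|T_\Xi(b)-T_{\Xi'}(b')\|^2.
\]
Call $\Xi'$ \emph{close} to $\Xi$ if it satisfies (d) and $\|T_\Xi(b)-T_{\Xi'}(b')\|^2\le c_2N$ for some $b,b'\in\mathcal B$. By Eq.~\eqref{eq:BC} and Lemma~\ref{lem:var}, a typical $\Xi'$ that is not close to $\Xi$ satisfies
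\begin{equation}\label{eq:far}
\mathsf B(\mu_\Xi,\mu_{\Xi'})\le e^{-\Delta'},\qquad\Delta'=cNt^k.
\end{equation}

\emph{Step 5: close datasets are rare.} Fix a typical $\Xi$, and draw $\Xi'$ from its law given $\mathcal O$ alone. Closeness depends only on the covariates of $\Xi'$, which are Gaussian under this law.

The set $\mathcal B$ contains a $1/N$-net for the supremum norm with at most $(2KN+1)^N$ points. By (d), moving $b$ and $b'$ to this net changes $\|T_\Xi(b)-T_{\Xi'}(b')\|$ by at most $2^{k+1}=o(\sqrt N)$. Condition on the $\psi_i'$ and apply Lemma~\ref{lem:ball} to each pair of net points. Since $\log N\le k\log d$,
\begin{equation}\label{eq:close}
\Pp(\Xi'\text{ is close to }\Xi\mid\mathcal O)\le(2KN+1)^{2N}e^{-c_3Nq}\le e^{-c_3Nq/2}.
\end{equation}

\emph{Step 6: conclusion.} Let $\widetilde W=(W,\mathbf 1\{\Xi\text{ typical}\})$. This is a function of $(\Xi,\mathcal O)$, so $I(\theta;\Xi\mid W,\mathcal O)\ge I(\theta;\Xi\mid\widetilde W,\mathcal O)$. It takes at most $2^{\kappa d^2+1}$ values. With probability at least $0.8$, therefore, $\Xi$ is typical and the realised value of $\widetilde W$ has conditional probability at least $2^{-\kappa d^2}/20$ given $\mathcal O$.

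On this event, a copy $\Xi'$ drawn given $(\widetilde W,\mathcal O)$ is also typical. Eqs.~\eqref{eq:far} and \eqref{eq:close} give
\[
\E_{\Xi'}\mathsf B(\mu_\Xi,\mu_{\Xi'})\le e^{-\Delta'}+20\cdot2^{\kappa d^2}e^{-c_3Nq/2}.
\]
We now fix $A$ so large that the second term is at most $e^{-c_3Nq/4}$. Since $d^{-C}\le\Delta'\le N$, the sum is at most $e^{-\Delta'/2}$ for large $d$. Off the event we use $\mathsf B\le1$. Lemma~\ref{lem:HO}, applied given $(\widetilde W,\mathcal O)$, bounds Eq.~\eqref{eq:reduce} below by $0.4\Delta'$. Finally, $\Delta'\asymp N(d/N)^{k/a}\asymp\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Part (i) follows from Proposition~\ref{prop:epoch}, because $I(\beta;\D_m\mid W)\ge I(\beta;\D_m\mid W,\D_{\lfloor m/2\rfloor})$.

For (ii), cut the stream at the times $m_e=2^{e-1}m_1$, $e=0,\dots,r$, where $m_r\le n$. Call the successive pieces $D^0,\dots,D^r,D^{\rm fin}$, and let $W^e=W_{m_e}$. Within $D^e$, the learner predicts no better than a Bayesian who knows $W^{<e}$ and the earlier samples of $D^e$. The same holds within $D^{\rm fin}$. Hence
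\begin{align*}
\Reg_n&\ge\sum_{e=0}^rI(\beta;D^e\mid W^{<e})+I(\beta;D^{\rm fin}\mid W^{\le r})\\
&=I(\beta;W^{\le r},D^{\rm fin})+\sum_{e=0}^rI(\beta;D^e\mid W^{\le e}),
\end{align*}
where we used that $W^e$ is a function of $(W^{<e},D^e)$.

Given $(\beta,W^{<e})$, the past $D^{<e}$ is independent of $(D^e,W^e)$. For $e\ge1$, this gives
\[
I(\beta;D^e\mid W^{\le e})=I(\beta,D^{<e};D^e\mid W^{\le e})\ge I(\beta;D^e\mid W^e,D^{<e})\ge c\Delta,
\]
whenever Proposition~\ref{prop:epoch} applies at time $m_e$.

The samples are i.i.d.\ given $\beta$, so $m\mapsto I(\beta;\D_m)$ is concave. It follows that $I(\beta;D^{\rm fin})\ge(1-m_r/n)\Reg_n^{\BO}$. With the upper bound in Proposition~\ref{prop:BO}, which is proved independently below,
\[
\Reg_n-\Reg_n^{\BO}\ge cr\Delta-C\frac{m_r}n\,d\log\alpha.
\]
Under (H), take the largest $r$ with $m_r\le d\sqrt\alpha$. The hypothesis $\alpha\ge C\kappa^{2k/a}$ gives $r\ge c\log\alpha$, and makes $\alpha^{-1/2}$ an arbitrarily small multiple of $\kappa^{1-k/a}$. Under (F), take $r=1$. The negative term is then at most $Cd\kappa\alpha^{-1}\log\alpha$, an arbitrarily small multiple of $\Delta$. This proves (ii).\qed

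\section{Proof of the upper bound}\label{app:upper}

Unless stated otherwise, $2d\le n\le e^{\sqrt d}$. In this appendix $A$ is a large fixed exponent, and $e^{-cd}\le n^{-A}$ for large $d$.

\subsection{A pilot estimator}

\begin{lemma}\label{lem:pilot}
There are constants $\lambda\in(0,1)$ and $B\ge1$ with the following property. Put $v_e=2(1-\lambda)^e$, and cut the stream into consecutive blocks of lengths $n_e=\lceil Bd/\varphi(v_e)\rceil$, $e\ge0$. Let $r$ be the index of the block containing sample $n$. Then
\[
n_e\asymp dv_e^{-a},\qquad r+1\le C\log\alpha,\qquad v_r\asymp\alpha^{-1/a}.
\]
With $Cd\log^2n$ bits, a learner can compute and retain vectors $\bar\beta_0=0,\bar\beta_1,\dots,\bar\beta_r$, with $\bar\beta_e$ available before block $e$. With probability at least $1-e^{-cd}$, they satisfy $\|\beta-\bar\beta_e\|^2\le v_ed$ for all $e\le r$.
\end{lemma}

\begin{proof}
The three displayed relations follow from Eq.~\eqref{eq:phi}. The error bound for $e=0$ is a Gaussian tail bound.

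Suppose that the bound holds at stage $e$, and condition on $\beta$ and the past. Write $v=v_e$ and $\theta=(\beta-\bar\beta_e)/\sqrt v$, so that $\|\theta\|^2\le d$. For samples in block $e$, set
\[
\rho_i=\max(1,\sqrt v\|x_i\|),\qquad\omega_i=\frac{\sqrt v\,x_i}{\rho_i},\qquad S=\sum_i\omega_i\arctan\frac{y_i-\bar\beta_e^\top x_i}{\rho_i}.
\]
The argument of the arctangent is $\eta_i/\rho_i+\omega_i^\top\theta$. Also $\omega_i=\|\omega_i\|u_i$, where $u_i$ is uniform on the sphere and independent of $(\|x_i\|,\eta_i)$. We have $\|\omega_i\|\le1$ and $\E\|\omega_i\|^2=\varphi(v)$. By symmetry $\E[\omega\arctan(\eta/\rho)]=0$, so
\[
\E S=H\theta,\qquad H=n_e\,\E\Big[\omega\omega^\top\int_0^1\arctan'(\eta/\rho+s\,\omega^\top\theta)\,ds\Big].
\]
Clearly $H\preceq2BI$. For a unit vector $w$, the Cauchy--Schwarz and Chebyshev inequalities give
\begin{equation}\label{eq:sphere}
\E\big[(w^\top u)^2\mathbf 1\{|u^\top\theta|\le4\}\big]\ge(1-\sqrt3/4)/d.
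\end{equation}
Restricting also to bounded $\eta$, we find $H\succeq c'BI$, with $c'\in(0,1)$ independent of $B$.

The variable $X=\sqrt d\,w^\top\omega\arctan(\cdot)$ satisfies $|X|\le2\|\omega\|\sqrt d\,|w^\top u|$. Hence $\E[X^2e^{|X|}]\le C\varphi(v)$, and $\E e^{s(X-\E X)}\le e^{Cs^2\varphi(v)}$ for $|s|\le1$. Apply Chernoff's bound with $s=B^{-1/2}$, and take a union bound over a $1/2$-net of the sphere with $5^d$ points. This gives $\|S-\E S\|\le C\sqrt{Bd}$ with probability at least $1-e^{-d}$, with $C$ independent of $B$.

Set $\bar\beta_{e+1}=\bar\beta_e+\sqrt v\,S/(2B)$. For large $B$,
\[
\|\theta-S/(2B)\|\le(1-c'/2)\sqrt d+C\sqrt{d/B}\le(1-c'/4)\sqrt d.
\]
We round each summand and each pilot to a small enough inverse power of $n$. The bound then holds with $1-c'/8$, and we take $1-\lambda=(1-c'/8)^2$. All coordinates are polynomially bounded in $n$, which gives the bit count. A union bound over the blocks finishes the proof.
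\end{proof}

\subsection{Proof of Proposition~\ref{prop:BO}}

Write $\mathsf h$ for differential entropy, and let $\mathsf H(t)=\mathsf h(\eta+\sqrt t\,\zeta)-\mathsf h(\eta)$. De Bruijn's identity and Stam's inequality \cite{Stam}, with Eq.~\eqref{eq:score}, give
\begin{equation}\label{eq:stam}
\mathsf H'(t)=J(t)/2,\qquad J(t)\le\frac L{1+Lt},\qquad\mathsf H(t)\le\tfrac12\log(1+Lt).
\end{equation}
Represent $\beta=u+\sqrt v\,\xi$ as in Appendix~\ref{app:lower}, now with $v=\alpha^{-1/a}$. For every $n\ge2d$,
\[
I(\beta;\D_n)\le I(\beta;u)+nI(\beta;y\mid x,u)\le\frac d2\log\frac1v+\frac n2\E\log(1+Lv\sigma^2)\le\frac d{2a}\log\alpha+Cnv^a,
\]
and $nv^a=d$.

Conversely, any ball of squared radius $v_rd$ has prior mass at most $(ev_r)^{d/2}$. By Lemma~\ref{lem:pilot}, the data locate $\beta$ in such a ball with probability at least $1-e^{-cd}$. Fano's inequality gives $I(\beta;\D_n)\ge(1-e^{-cd})\frac d2\log\frac1{ev_r}-\log2$, which is the claim.\qed

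\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{A surrogate model.} Let $\tau=\kappa^{-1/a}/(8L)$. A sample in block $e$ is \emph{large} if $v_e\|x\|^2>\tau$. For $b\in\R^d$, put $s=(b-\bar\beta_e)^\top x$ and
\[
\tilde\ell_e(x,y;b)=\begin{cases}\ell(y-b^\top x)&\text{for a large sample},\\[2pt]\displaystyle\sum_{j<k}\frac{(-s)^j}{j!}\,\ell^{(j)}(y-\bar\beta_e^\top x)&\text{otherwise}.\end{cases}
\]
All densities of $(x,y)$ are taken relative to the product of the true law of $x$ and Lebesgue measure. Let $\mathcal K_e=\{b:\|b-\bar\beta_e\|^2\le v_ed\}$, and define
\[
Q_e(x,y\mid b)=\mathbf 1_{\mathcal K_e}(b)\,e^{\tilde\ell_e(x,y;b)}/Z_e(b),
\]
where $Z_e(b)$ normalises jointly in $(x,y)$.

Fix $b\in\mathcal K_e$, and let $R=\ell(y-b^\top x)-\tilde\ell_e(x,y;b)$. This remainder vanishes on large samples. On the others,
\[
|R|\le L\min(s^2,|s|^k).
\]
For $k=3$, both bounds follow from Taylor's formula. For $k\ge4$ we have $\kappa\ge d$, so $s^2\le\tau d\le1$ and the second bound implies the first.

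Given $\|x\|$, the even moments of $s$ are at most those of $\mathcal N(0,t)$, where $t=v_e\|x\|^2\le1/(8L)$. Thus $\E[R^2e^{|R|}\mid\|x\|]\le Ct^k$. Under the true model with teacher $b$, we have $Z_e(b)=\E e^{-R}$, and so $|\log Z_e(b)|\le C$. Moreover,
\begin{equation}\label{eq:KL}
\E R+\log Z_e(b)\le\E[e^{-R}-1+R]\le C\,\E[t^k\mathbf 1_{t\le\tau}]\le C\tau^k\varphi(v_e/\tau)\le C\tau^{k-a}v_e^a.
\end{equation}
Summed over one block, this is at most $Cd\tau^{k-a}\le C\Delta$.

Let $\pi$ be the prior density, and let $e(i)$ be the block of sample $i$. Define the sub-probability density
\[
Q(b,\D_m)=\pi(b)\prod_{i\le m}Q_{e(i)}(x_i,y_i\mid b).
\]
Write $R_i$ for the remainder of sample $i$ at $b=\beta$, and put
\[
X_m=\sum_{i\le m}\mathbf 1\{\beta\in\mathcal K_{e(i)}\}\big(R_i+\log Z_{e(i)}(\beta)\big).
\]
When all pilots are accurate, $X_m=\log[P(\beta,\D_m)/Q(\beta,\D_m)]$. Each pilot depends only on earlier blocks, so Eq.~\eqref{eq:KL} gives
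\begin{equation}\label{eq:X}
\E X_m\le C\Delta\log\alpha,\qquad\E X_m^2\le Cn^2.
\end{equation}

\paragraph{What is stored.} The learner keeps the pilots, the large samples, and the coefficients of the polynomial $b\mapsto\sum\tilde\ell_{e(i)}(x_i,y_i;b)$, summed over the other samples.

This polynomial has at most $(d+1)^{k-1}\le C\kappa d^2$ coefficients. The expected number of large samples in block $e$ is at most $n_e\varphi(v_e/\tau)\le C\kappa d$. By Chernoff's bound, their total number is at most $C\kappa d\log n$ except with probability $e^{-d}$.

Let $\mathcal G$ be the event that this count holds, that all pilots are accurate, and that all $|y_i|$ and $\|x_i\|$ are at most $n^{A'}$. Both $\sigma$ and $\eta$ have a fractional moment, so we can choose the constant $A'$ such that $\Pp(\mathcal G^c)\le n^{-A}$.

On $\mathcal G$, all stored numbers are polynomially bounded in $n$. Only $b\in\mathcal K_0$ matters, so $\|b\|^2\le2d$. Also $|\ell'(y)|\le C(1+|y|)$. Rounding each stored number and each increment to $C\log n$ bits therefore determines $Q(\cdot,\D_m)$ up to a factor $e^{\pm n^{-A}}$, uniformly in $b$ and $m$. The sets $\mathcal K_e$ and the functions $Z_e$ are determined exactly by the stored pilots. In total the learner uses at most $C\kappa d^2\log^2n$ bits. If a register overflows, it enters a failure state.

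We use twice the elementary bound
\begin{equation}\label{eq:log}
\E[\mathbf 1_{\mathcal G}\log Y]\le\E[\mathbf 1_{\mathcal G}(Y-1)]\le\Pp(\mathcal G^c)\qquad\text{if }Y\ge0,\ \E Y\le1.
\end{equation}
By Eq.~\eqref{eq:X}, we also have $\E[\mathbf 1_{\mathcal G}X_m]\le\E X_m+Cn^{1-A/2}$.

\paragraph{Regret.} Let $\pi_i$ be the probability density proportional to $Q(b,\D_{i-1})\mathbf 1_{\mathcal K_{e(i)}}(b)$, and put
\[
\bar q_i(x,y)=\int Q_{e(i)}(x,y\mid b)\,\pi_i(b)\,db,\qquad\bar q_i(y\mid x)=\bar q_i(x,y)/\bar q_i(x),
\]
where $\bar q_i(x)$ is the marginal. If $\pi_i$ is undefined, set $\bar q_i(x)=1$; almost surely this does not happen on $\mathcal G$.

The learner computes $\bar q_i(\cdot\mid x_i)$ from its rounded memory, and mixes it with the standard Cauchy density $\chi$, to which it gives weight $n^{-A}$. In the failure state, or if $\pi_i$ is undefined, it announces $\chi$. On $\mathcal G$, its prediction is at least $(1-Cn^{-A})\bar q_i(\cdot\mid x_i)$.

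Since $\bar q_i(x_i,y_i)\ge Q(\D_i)/Q(\D_{i-1})$, on $\mathcal G$ we have
\[
\sum_{i\le n}\log\frac{P(y_i\mid x_i,\D_{i-1})}{\bar q_i(y_i\mid x_i)}\le X_n+\log\frac{Q(\beta\mid\D_n)}{P(\beta\mid\D_n)}+\log\prod_{i\le n}\bar q_i(x_i).
\]
Eq.~\eqref{eq:log} applies to the last two terms.

Off $\mathcal G$, the excess loss at step $i$ is at most $\log\sup p+A\log n-\log\chi(y_i)$. This variable has $L^2$ norm at most $C\log n$. Altogether,
\begin{equation}\label{eq:regret}
\Reg_n-\Reg_n^{\BO}\le\E X_n+Cn^{2-A/2}.
\end{equation}

\paragraph{Discarded information.} For any density $\hat\pi$ determined by $W_m$, we have $\Loss_m\le\E\log[P(\beta\mid\D_m)/\hat\pi(\beta)]$. Take for $\hat\pi$ the rounded version of $Q(\cdot\mid\D_m)$, mixed with the prior, which gets weight $n^{-A}$. If the former is unavailable, take the prior. On $\mathcal G$,
\[
\log\frac{P(\beta\mid\D_m)}{\hat\pi(\beta)}\le X_m+\log\frac{Q(\D_m)}{P(\D_m)}+Cn^{-A},
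\]
and Eq.~\eqref{eq:log} applies again. Off $\mathcal G$, the left side is at most
\[
A\log n+m\log\sup p-\sum_{i\le m}\log\chi(y_i)+\log_+\frac{\prod_{i\le m}\chi(y_i)}{P(\D_m)}.
\]
The last ratio has mean one, so this expression has $L^2$ norm at most $Cn$. Hence
\begin{equation}\label{eq:loss}
\Loss_m\le\E X_m+Cn^{2-A/2}.
\end{equation}

Since $\Delta\ge d^{-C}$, the error terms in Eqs.~\eqref{eq:regret} and \eqref{eq:loss} are at most $\min(\Delta,1/n)$ for large $A$. Eq.~\eqref{eq:X} now proves the first assertion. For Gaussian noise take $k=3$ and $\kappa=1$. Then $R\equiv0$, so $X_m=0$.\qed

\section{Further proofs}\label{app:further}

\subsection{Proof of Corollary~\ref{cor:mse}}

Let $\mathcal H(v)=\E\,\mathsf H(\sigma^2v)$. By Eq.~\eqref{eq:stam} and dominated convergence, as $v\to0$,
\[
\mathcal H(v)=\frac12\int_0^\infty J(t)\,\Pp(\sigma^2>t/v)\,dt\sim\frac{\mathfrak c}{2a}v^a,\qquad\mathfrak c=ac_\sigma\int_0^\infty J(t)t^{-a}\,dt\in(0,\infty).
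\]
The derivative $\mathcal H'(v)=\frac12\E[\sigma^2J(\sigma^2v)]$ is positive and nonincreasing. The monotone density theorem gives $2v\mathcal H'(v)\sim\mathfrak cv^a$. Eq.~\eqref{eq:BO} reads $1-\varepsilon=2\alpha\varepsilon\mathcal H'(\varepsilon)$, which forces $\varepsilon\to0$ as $\alpha\to\infty$. Therefore $\varepsilon_{\BO}(\alpha)\sim(\mathfrak c\alpha)^{-1/a}$.

Let the learner predict with the exact conditional law of $y_{i+1}$ given $(x_{i+1},W_i)$. Its regret at that step is
\[
I_i=I(\beta;y_{i+1}\mid x_{i+1},W_i)\le I(\beta;y_1\mid x_1)\le C.
\]
Fix $s>0$ and take $i=\lfloor sd\rfloor$. Replace $\hat\beta_i$ by zero when $\|\hat\beta_i\|^2/d$ exceeds a large constant depending on $s$. Then $\rho=\|\hat\beta_i-\beta\|^2/d$ has bounded mean and still tends to $\varepsilon(s)$ in probability.

Given the new scale $\sigma$, the residual $y_{i+1}-\hat\beta_i^\top x_{i+1}$ has the law of $Y=\eta+\sigma\sqrt\rho\,\zeta$. Hence $I_i\le\mathsf h(Y\mid\sigma)-\mathsf h(\eta)$. Now
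\[
\mathsf h(Y\mid\sigma)=-\E\log\chi(Y)-\E\,\mathrm{KL}(P_{Y\mid\sigma}\,\|\,\chi).
\]
The first term converges by uniform integrability, and relative entropy is weakly lower semicontinuous. It follows that $\limsup_dI_{\lfloor sd\rfloor}\le\mathcal H(\varepsilon(s))$.

Suppose that $\varepsilon(s)\le(1+\epsilon)\varepsilon_{\BO}(s)$ for all large $s$, with $\epsilon>0$. By Fatou's lemma for bounded functions,
\[
\limsup_{d\to\infty}\frac{\Reg_{\lfloor\alpha d\rfloor}}d\le\frac{(1+\epsilon)^a+o(1)}{2a}\log\alpha\qquad(\alpha\to\infty).
\]
By Proposition~\ref{prop:BO} and Theorem~\ref{thm:lower} with $k=3$, the left side is at least $(\frac1{2a}+c\kappa^{1-3/a})\log\alpha-C$. Therefore $\epsilon\ge c\kappa^{1-3/a}$.\qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

Replace $\ell(y-r)$ throughout by $yr-\Psi(r)$. Its derivatives in $r$ of order at least two are bounded. At the true parameter, its first derivative is conditionally centred and bounded, which replaces Eq.~\eqref{eq:score}. Replace Lebesgue measure in $y$ by counting measure, and $\chi$ by the uniform law on $\{0,1\}$. Additivity of the noise was used in three other places.

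\emph{Condition (c) in Proposition~\ref{prop:epoch}.} We now have $|h_i^{(k)}(w_i^\top\theta)|=|\Psi^{(k)}(\beta^\top x_i)|$. Condition on the scales and on $\beta$, with $d/2\le\|\beta\|^2\le2d$. Under (F), the variables $\beta^\top x_i$, $i\in G$, are independent centred Gaussians whose variances lie in a fixed compact subset of $(0,\infty)$. The function $\Psi^{(k)}$ is continuous and not identically zero. So each of these samples has $|\Psi^{(k)}(\beta^\top x_i)|\ge3c_1$ with probability at least $4c_1$, for a constant $c_1>0$ independent of $A$. This is what Step 3 requires.

\emph{The upper bound in Proposition~\ref{prop:BO}.} Since $\Psi''\le1/4$, the divergence between the label laws at $r$ and $r'$ is at most $(r-r')^2/8$. Thus $I(\beta;y\mid x,u)\le v\,\E\sigma^2/8$, which replaces Eq.~\eqref{eq:stam}.

\emph{The pilot.} Use $S=\sum_i\omega_i\big(y_i-\Psi'(\bar\beta_e^\top x_i)\big)/\rho_i$. The scalar factors are bounded by one, so the concentration bound is unchanged. The mean is $H\theta$, with
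\[
H=n_e\,\E\Big[\omega\omega^\top\int_0^1\Psi''\big((1-s)\bar\beta_e^\top x+s\beta^\top x\big)\,ds\Big]\preceq2BI.
\]
While the pilots are accurate, $\|\beta\|$ and $\|\bar\beta_e\|$ are at most $3\sqrt d$. Restrict the expectation to the event that $1/C\le\|x\|\le C$, $|u^\top\beta|\le C$ and $|u^\top\bar\beta_e|\le C$. The argument for Eq.~\eqref{eq:sphere} gives $H\succeq c\,n_e(v_e/d)I$. Under (F) we have $\varphi(v)\le Cv$, so $H\succeq c'BI$.

All remaining steps are unchanged.\qed

\end{document}
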